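\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textsc{Proof}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\MMAm}{\mbox{\rm MMA$^-$}}
\newcommand{\MMAs}{\mbox{\rm MMA$^*$}}

\title{Omitting the occur-check without comparing term sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen Drabent's theorem on omitting the occur-check. The theorem
concerns WNSTO inputs, those on which the occur-check does not succeed in
\emph{some} run of the Martelli--Montanari algorithm. It was proved for one
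algorithm, whose termination relies on comparing the sizes of terms. We drop
this comparison too, and allow variables to be replaced by their bindings at
any positions. On a WNSTO input with $n$ distinct subterms, every fair run
then gives the correct result after at most $6n$ complete rounds. Fairness is
unnecessary for an algorithm that always keeps the newer binding of a variable.
In contrast, the textbook depth-first algorithm may loop on a WNSTO input under
every order of arguments.
Our description of infinite runs also gives a positive answer, for syntactic
unification, to Jouannaud's question of 1991 on the Merge rule (Problem 39 of
the RTA list of open problems).

\smallskip\noindent
\textbf{Keywords:} occur-check, unification, termination, fairness, logic programming
\end{abstract}

\section{Introduction}

Prolog unifies terms without the occur-check. The usual justification is that
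the pairs to be unified are NSTO (not subject to occur-check) \cite{DFT91}: the
check succeeds in no run of the nondeterministic algorithm of Martelli and
Montanari. Drabent \cite{Dra22} showed that a single run in which it does not
succeed is enough, and called such inputs WNSTO (weakly NSTO).

His theorem is about Colmerauer's algorithm \cite{Col82}, which has another
safeguard in place of the occur-check. When a variable is equated with two
terms, the algorithm compares their sizes and keeps the smaller one. We call
this the \emph{size test}. Drabent leaves aside the algorithms of Prolog
implementations, and points out that merely deleting the occur-check may
destroy termination. The restriction matters: on some WNSTO inputs the textbook
depth-first algorithm without the occur-check loops, in whatever order it visits
arguments (Example~\ref{ex.dfs}).

In this paper we extend the theorem to algorithms that perform neither test. We
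introduce a nondeterministic algorithm \MMAs, which contains Colmerauer's
algorithm and the textbook one as strategies (Section~\ref{sec.algorithm}). Our
main result (Theorem~\ref{th.main}) states that on a WNSTO input each fair run
of \MMAs\ is finite and correct, and has at most linearly many rounds. It also
gives three other conditions, each of which may replace fairness. One of them
is the size test, so Drabent's theorem is a special case. It follows that the
textbook algorithm becomes sound for WNSTO inputs if it uses a queue instead of
a stack. The same holds if it identifies equated variables and always keeps the
newer binding (Section~\ref{sec.algorithms}).

The conditions that replace fairness come from a description of infinite runs
(Section~\ref{sec.infinite}). This description has another consequence.
Jouannaud asked in 1991 whether the size test in the rule Merge of \cite{JK91}
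can be replaced by the requirement that the cycle rule Check* does not apply
\cite[Problem 39]{RTA}. We show that it can, for syntactic unification
(Corollary~\ref{cor.rta}). If duplicate equations are retained, the length of
the resulting derivations has no primitive recursive bound.

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.final}
discusses related work. The proofs of two lemmas and the lower bound are given
in Appendices.

\section{Preliminaries}
\label{sec.prelim}

Our notation follows \cite{Apt97,Dra22}. Terms are finite, function symbols are
free, and atoms are treated as terms. By $\Var(t)$ we denote the set of variables
of $t$, and by $|t|$ the number of symbol occurrences in $t$. A \emph{system} is
a finite multiset of equations $s\doteq t$; an equation set is a system without
duplicates. A substitution $\theta$ is a \emph{solution} of a system if
$s\theta=t\theta$ for each of its equations. A system with a solution is
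\emph{unifiable}.

We distinguish three kinds of equations in a system. A \textbf{binding} for $X$
is an equation $X\doteq t$ where $t$ is not a variable. An \textbf{alias} is an
equation $X\doteq Y$ between variables, where $X$ has just one occurrence in the
system. An equation is \textbf{rigid} if neither side is a variable. A system
is \textbf{semi-solved} if it consists of bindings and aliases, and no variable
has two bindings.

A system is \textbf{cyclic} if there are variables $X_1,\ldots,X_k,X_{k+1}=X_1$
and non-variable terms $t_1,\ldots,t_k$ ($k\geq1$) such that, for each $i\leq k$,
we have $X_{i+1}\in\Var(t_i)$ and the system contains $X_i\doteq t_i$ or
$t_i\doteq X_i$.

The Martelli--Montanari algorithm (MMA) \cite{MM82,Apt97} transforms an equation
set by the following actions, for as long as one of them applies.
\begin{itemize}\itemsep0pt
\item[(1)] Replace $f(s_1,\ldots,s_k)\doteq f(t_1,\ldots,t_k)$ by
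  $s_1\doteq t_1,\ldots,s_k\doteq t_k$.
\item[(2)] Fail on a rigid equation whose sides have different main symbols.
\item[(3)] Delete $X\doteq X$.
\item[(4)] Turn $t\doteq X$ into $X\doteq t$, if $t$ is not a variable.
\item[(5)] Given $X\doteq t$, where $X\notin\Var(t)$ and $X$ occurs in another
  equation, apply $\{X/t\}$ to the other equations.
\item[(6)] Fail on $X\doteq t$, if $X\in\Var(t)$ and $X\neq t$.
\end{itemize}
An equation set is \textbf{WNSTO} if some run of MMA on it does not perform (6).

Colmerauer's algorithm, called \MMAm\ in \cite{Dra22}, has actions (1)--(4) and
the following two.
\begin{itemize}\itemsep0pt
\item[(5a)] Given $X\doteq Y$, where $X,Y$ are distinct variables and $X$ occurs
  in another equation, apply $\{X/Y\}$ to the other equations.
\item[(5b)] Given two bindings $X\doteq s$ and $X\doteq t$ with $|s|\leq|t|$,
  turn the latter into $s\doteq t$.
\end{itemize}
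The condition $|s|\leq|t|$ is the \textbf{size test}.

A run on an input $E$ is \textbf{correct} if either it fails and $E$ is not
unifiable, or it ends with a unifiable semi-solved system that has the same
solutions as $E$. (Repeating action (5) turns such a system into a most general
unifier of $E$.) In particular, correct runs are finite. An algorithm is
\textbf{sound} for $E$ if all its runs on $E$ are correct. We are going to
strengthen the following result; our proofs do not use it.

\begin{theorem}[{\cite[Theorem 11]{Dra22}}]
\label{th.drabent}
If $E$ is WNSTO then \MMAm\ is sound for $E$.
\end{theorem}

\section{Dropping the size test}

\subsection{An algorithm with neither test}
\label{sec.algorithm}

\begin{definition}
The algorithm \MMAs\ works on systems. Its actions are {\rm(1), (2), (4), (5a)},
action {\rm(3)} extended to any equation $t\doteq t$, and
\begin{itemize}\itemsep0pt
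\item[\rm(0)] fuse two identical equations into one;
\item[\rm(5*)] given a binding $X\doteq t$, replace by $t$ one or more
  occurrences of $X$ in the other equations.
\end{itemize}
A \textbf{run} performs arbitrary applicable actions until it fails or the
system is semi-solved. It may be infinite.

Action {\rm(5*)} is called a \textbf{replacement} of $X$, and $X\doteq t$ is its
\textbf{source}. A replacement is \textbf{lazy} if it replaces a single
occurrence, which is a whole side of an equation. It is a \textbf{merge} if,
moreover, this occurrence is the left side of a binding. A sequence of actions is
\textbf{lazy} (\textbf{merging}) if all its replacements are lazy (merges).
\end{definition}

Action (0) is optional, so \MMAs\ covers algorithms working on sets as well as
those working on lists of equations. Up to inserting actions (0), each run of
\MMAm\ is a merging run of \MMAs. Action (5) of MMA is a case of (5a) or (5*).

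We will trace individual equations along a sequence of actions. An equation
modified by (4), (5a) or (5*) is regarded as the same equation. The result of
(0) continues both fused equations. Actions (1) and (3) \emph{remove} an
equation, and only (1) \emph{creates} equations. A binding is
\textbf{overwritten} when a replacement changes its left side. So a binding
remains a binding until it is overwritten, and then it becomes rigid. A rigid
equation remains rigid until it is removed.

\begin{lemma}
\label{lem.basic}
\begin{enumerate}\itemsep0pt
\item Action {\rm(2)} applies only to systems without solutions. The other
  actions of \MMAs\ preserve the set of solutions.
\item Some action applies to each system that is not semi-solved.
\item If a variable occurs just once, as a left side, then this remains so
  after any action.
\item A sequence of actions starting from $E$ performs {\rm(5a)} at most
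  $|\Var(E)|$ times. If it is infinite then it contains infinitely many
  replacements.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 2 follow by inspection; note that (5a) and (5*) leave unchanged the
equation that justifies them.

For part 3, let $X$ occur only as the left side of $e$. No action can remove,
fuse or reverse $e$. No action substitutes for $X$, and $X$ occurs in no term
that could be substituted for another variable.

After (5a) is applied to $X\doteq Y$, part 3 applies to $X$. So (5a) is
performed at most once for each variable. Actions (0), (1), (3) decrease the
number of symbols in the system. Action (4) preserves it and cannot be repeated
forever. This proves part 4.
\end{proof}

\subsection{Infinite runs}
\label{sec.infinite}

Without the size test, the usual termination measures may increase. Instead of
looking for another measure, we describe what an infinite run has to look like.
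In this subsection the input is arbitrary.

\begin{theorem}
\label{th.infinite}
Let $F_0,F_1,\ldots$ be the systems produced by an infinite lazy sequence of
actions of \MMAs.
\begin{enumerate}\itemsep0pt
\item All but finitely many of the systems $F_i$ are cyclic.
\item If the sequence is merging then, from some moment on, the systems contain
  a fixed nonempty set $C$ of bindings such that
  \begin{itemize}\itemsep0pt
  \item each member of $C$ is the source of infinitely many merges, and
  \item each side of each overwritten binding is a proper subterm of the right
    side of a member of $C$.
  \end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
We may drop any finite prefix of the sequence. So by Lemma~\ref{lem.basic} we
assume that (5a) is never performed. As the sequence is lazy, each side of each
equation is then one of the finitely many subterms of $F_0$.

Let us say that action (1) \emph{splits} both sides of its equation. Let $D$ be
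the set of terms split infinitely often, and $I$ the set of variables replaced
infinitely often. Both are finite, and $I\neq\emptyset$ by
Lemma~\ref{lem.basic}. Dropping another prefix, we assume that only terms from
$D$ are split and only variables from $I$ are replaced. Call a term $u\in D$
\emph{maximal} if it is not a proper subterm of a term from $D$. Thus
\begin{equation}
\text{action (1) never creates an equation with a maximal side.} \tag{i}
\end{equation}

For a term $u$, let $\#u$ be the number of sides equal to $u$ in the current
system. Let $X\in I$. Each replacement of $X$ decreases $\#X$. So $\#X$ is
increased infinitely often, and this happens only when a term with argument $X$
is split. Hence $X$ is an argument of a term from $D$, and
\begin{equation}
\text{each $X\in I$ occurs in a maximal term.} \tag{ii}
\end{equation}
Now let $u$ be maximal. By (i), each splitting of $u$ decreases $\#u$, and $\#u$
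is increased only by replacing a variable by $u$. Therefore
\begin{equation}
\text{each maximal term is the right side of the source in infinitely many replacements.}
\tag{iii}
\end{equation}

1. Say that a maximal term $u$ is \emph{held} in $F_i$ if $F_i$ contains
$Y\doteq u$ or $u\doteq Y$ for some $Y\in I$. We claim that if $u$ is held in
$F_{i+1}$ then it is held in $F_i$. Actions (0), (3), (4) introduce no new
unordered pair of sides, and (1) is dealt with by (i). Suppose that a
replacement produces an equation whose sides are $u$ and a variable. The
inserted side is not a variable, so it is $u$. Thus the source is $Z\doteq u$
with $Z\in I$, and it belongs to $F_i$. This proves the claim.

By (iii), each maximal term is held in infinitely many $F_i$, hence in all of
them. Fix $i$, and consider the graph on $I$ with an edge $Y\to X$ whenever an
equation of $F_i$ has as its sides $Y$ and a maximal term containing $X$. By
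(ii), each vertex has an incoming edge. The graph is finite and nonempty, so it
has a cycle. Maximal terms are not variables, so $F_i$ is cyclic.

2. A merge produces a rigid equation. So an equation with a variable side has
had the same two sides throughout its existence. By (i), a binding with a
maximal right side must then continue one of the finitely many equations of
$F_0$. By (iii), for each maximal $u$ one such binding $Y\doteq u$ is a source
infinitely often. It is never overwritten. Let $C$ consist of these bindings, one
for each maximal term. By (ii), $C\neq\emptyset$.

An equation is overwritten at most once. So from some moment on, each
overwritten binding is one created by (1). Its sides are arguments of terms from
$D$, and thus proper subterms of maximal terms.
\end{proof}

\begin{corollary}
\label{cor.merging}
An infinite merging run uses some binding as a source infinitely often, and it
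violates the size test infinitely often.
\end{corollary}
\begin{proof}
Take a member $X\doteq s$ of $C$ with the greatest $|s|$. It is the source of
infinitely many merges. In all but finitely many of them the overwritten binding
$X\doteq t$ has $|t|<|s|$.
\end{proof}

\subsection{The Merge rule of Jouannaud and Kirchner}

The rules of \cite{JK91} compute a \emph{dag solved form}, that is a system
$X_1\doteq t_1,\ldots,X_k\doteq t_k$ with distinct $X_i$, such that
$X_i\notin\Var(t_j)$ for $i\leq j$. Equations are treated as unordered pairs.
For free function symbols the rules are (1), (2), the extended (3), and the
following three.
\begin{description}\itemsep0pt
\item[Coalesce.] Action (5a), provided that both $X$ and $Y$ occur in other
  equations.
\item[Check*.] Fail on $X_1\doteq t_1,\ldots,X_k\doteq t_k$, where
  $X_{i+1}\in\Var(t_i)$ for each $i$, $X_{k+1}=X_1$, and some $t_i$ is not a
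  variable.
\item[Merge.] Given $X\doteq s$ and $X\doteq t$, where $s$ is not a variable and
  $|s|\leq|t|$, turn the latter into $s\doteq t$.
\end{description}
Problem 39 of \cite{RTA} asks whether the size condition can be replaced by
inapplicability of Check*. (One has to keep the requirement that $s$ is not a
variable. Otherwise, in the presence of $X\doteq Y$, Merge turns $X\doteq a$ into
$Y\doteq a$ and back.) Below, $t$ may be any term, and duplicate equations may be
fused or retained.

\begin{corollary}
\label{cor.rta}
Replace the condition $|s|\leq|t|$ in Merge by ``Check* does not apply''. Then
every derivation by the rules above is finite. A maximal derivation fails if its
input is not unifiable, and otherwise ends with a dag solved form having the
same solutions.
\end{corollary}
\begin{proof}
After Coalesce eliminates $X$, this variable occurs just once, as a side. No
rule changes that, so Coalesce is applied finitely often. Consider an infinite
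derivation, and take its suffix without Coalesce. Orient the equations
arbitrarily, and insert action (4) before a Merge whenever $X\doteq s$ is
oriented the wrong way. We obtain an infinite lazy sequence of actions of \MMAs.
By Lemma~\ref{lem.basic} and Theorem~\ref{th.infinite}, Merge is applied in it to
a cyclic system. But Check* applies to such a system, a contradiction.

The rules preserve solutions and fail only on systems without solutions.
Consider a system to which no rule applies. It has no rigid equation and no
equation $X\doteq X$. Each equation between variables has a side occurring
nowhere else. A variable equated with a non-variable term is a side of no other
equation. So, suitably oriented, the system is semi-solved. It is not cyclic.
Listing the aliases first, and then the bindings in topological order, gives a
dag solved form. Such a form is unifiable.
\end{proof}

\section{WNSTO without the size test}

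We first define fair runs (Section~\ref{sec.fair}) and prove the main theorem
(Section~\ref{sec.main}). Then we apply it to particular algorithms
(Section~\ref{sec.algorithms}), and show that some condition on runs is needed
(Section~\ref{sec.examples}).

\subsection{Fair runs}
\label{sec.fair}

A fair run should neglect no equation. It should also eventually confront any
two bindings for a variable, although either may be overwritten in the meantime.
To express this, we assign to a binding $e$ its \textbf{representative} at each
later moment. Initially this is $e$. Whenever the current representative is
overwritten, the source of that replacement becomes the representative.

\begin{definition}
A segment $F_i,\ldots,F_j$ ($i\leq j$) of a run is a \textbf{round} if
\begin{itemize}\itemsep0pt
\item[\rm(R1)] each equation of $F_i$ is removed within the segment, or is a
  binding or an alias in one of $F_i,\ldots,F_j$, and
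\item[\rm(R2)] any two bindings for the same variable in $F_i$ have the same
  representative in $F_j$.
\end{itemize}
The round is \emph{empty} if $i=j$. A run is \textbf{fair} if it is finite, or
can be divided into infinitely many consecutive nonempty rounds.
\end{definition}

Here each round starts with the last system of the previous one. Note that a
single system forms an empty round iff it is semi-solved.

The next two lemmas hold for arbitrary replacements, lazy or not. In both, $E$
is a nonempty system with $n$ distinct subterms.

\begin{lemma}
\label{lem.fail}
Assume that some sequence of actions of \MMAs\ leads from $E$ to failure. Then no
run on $E$ reaches a semi-solved system, and no run on $E$ begins with $6n$
consecutive rounds.
\end{lemma}

\begin{lemma}
\label{lem.unif}
Assume that $E$ is unifiable. Then each run of \MMAs\ on $E$ is finite. If it
begins with $6n$ consecutive rounds then the system obtained after them is
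semi-solved.
\end{lemma}

The proofs are in Appendices \ref{app.fail} and \ref{app.unif}.

\subsection{Soundness}
\label{sec.main}

\begin{theorem}
\label{th.main}
Let $E$ be an equation set with $n$ distinct subterms. Assume that $E$ is WNSTO
or, more generally, that $E$ is unifiable or some sequence of actions of \MMAs\
leads from $E$ to failure. Then a run $R$ of \MMAs\ on $E$ is finite and correct
in each of the following cases.
\begin{enumerate}\itemsep0pt
\item $R$ is fair.
\item $R$ is lazy and has no infinite suffix consisting of cyclic systems.
\item $R$ is merging and uses no binding as a source infinitely often.
\item $R$ is merging and violates the size test only finitely often.
\end{enumerate}
Moreover, no run on $E$ begins with more than $6n$ consecutive nonempty rounds.
\end{theorem}
\begin{proof}
We may assume $E\neq\emptyset$. A run of MMA that avoids (6) is a sequence of
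actions of \MMAs, and it either produces a unifier or fails by (2). So WNSTO
implies the more general assumption.

If $E$ is unifiable then, by Lemma~\ref{lem.basic}, no run fails, and a finite
run ends with a semi-solved system having the same solutions as $E$. If $E$ is
not unifiable then Lemma~\ref{lem.fail} applies, so each finite run fails. Thus
all finite runs are correct.

A run stops at a semi-solved system, so Lemmas \ref{lem.fail} and \ref{lem.unif}
give the bound on rounds. Hence $R$ is finite in case 1. It is finite in case 2
by Theorem~\ref{th.infinite}, and in cases 3 and 4 by
Corollary~\ref{cor.merging}.
\end{proof}

Theorem~\ref{th.drabent} is contained in case 4. The bound on rounds is optimal
up to a constant factor. Indeed, $\{g^m(a)\doteq g^m(b)\}$ is WNSTO and has
$2m+2$ subterms, and its only run begins with $m$ nonempty rounds.

\subsection{Three sound algorithms}
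\label{sec.algorithms}

Each algorithm below stops when it fails or its system is semi-solved.

\paragraph{Plain deletion.}
Remove action (6) from MMA, and in (5) weaken $X\notin\Var(t)$ to $X\neq t$. This
is the modification set aside in \cite[Section 4.1]{Dra22}. Require that no
equation stays selectable forever without being selected.

Its runs are fair. To see this, consider any moment of an infinite run. An
equation that is neither a binding nor an alias is selectable, and selecting it
removes it or makes it a binding or an alias. So (R1) is eventually met. Two
bindings for one variable are selectable. So eventually they are fused, or (5)
is applied to some binding for their variable. In the latter case all other
bindings for this variable are overwritten at once. So (R2) is eventually met
too. Both conditions remain true when the segment is extended.

\paragraph{The textbook algorithm with a queue.}
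By the \emph{textbook algorithm} we mean the following abstraction of procedures
like that of \cite[Chapter 2]{AK91}. Each equation is \emph{stored} or
\emph{pending}; initially all are pending. The algorithm repeatedly takes a
pending equation and processes it by the first applicable case.
\begin{itemize}\itemsep0pt
\item[(a)] If its sides are identical, delete it. (For a rigid equation this
  is optional.)
\item[(b)] If it is rigid, apply (1) or (2). The created equations are pending.
\item[(c)] If (4) applies, apply it and process the result.
\item[(d)] If it is $X\doteq t$ and a binding $X\doteq s$ is stored, turn it into
  $s\doteq t$ and process the result.
\item[(e)] Otherwise store it, after applying (5a) to it if possible.
\end{itemize}
The stored equations are always aliases, and bindings for distinct variables.
Each computation is a lazy run of \MMAs.

The pending equations are normally kept on a stack. Suppose instead that they
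are kept in a queue. Then processing all the equations pending at a given moment
is a round. Indeed, each of them is removed or stored, and each binding present
at that moment becomes represented by the stored binding for its (possibly
renamed) variable. So the runs are fair.

\paragraph{Rebinding.}
Let the pending equations be taken in any order, for instance depth-first.
Replace (d) by the following two cases.
\begin{itemize}\itemsep0pt
\item[(d$_1$)] If the equation is $X\doteq Y$, apply (5a) if possible, and store
  it. If $Y$ now has two stored bindings, merge them in either direction and make
  the resulting rigid equation pending.
\item[(d$_2$)] If it is a binding $X\doteq t$ and a binding $X\doteq s$ is
  stored, then store $X\doteq t$ \emph{instead}, and process $t\doteq s$.
\end{itemize}
The runs are merging. A binding is a source at most once in (d$_2$), namely when
it is being stored. A merge in (d$_1$) is preceded by (5a), so there are finitely
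many of them. Thus case 3 of Theorem~\ref{th.main} applies. By
Corollary~\ref{cor.merging}, this algorithm even terminates on every input.

\medskip
A program with a query is \emph{weakly occur-check free} \cite{Dra22} under a
selection rule if all unifications of selected atoms with standardized apart
clause heads in its SLD-tree are WNSTO. We have shown:

\begin{corollary}
\label{cor.algorithms}
Plain deletion with fair selection, the textbook algorithm with a queue, and the
rebinding algorithm are sound for every WNSTO equation set. Hence they are sound
for all unifications in the SLD-tree of a weakly occur-check free program and
query.
\end{corollary}

So the sufficient conditions for weak occur-check freeness given in \cite{Dra22}
justify executing a program with any of these algorithms.

\subsection{Examples}
\label{sec.examples}

\begin{example}\rm
\label{ex.dfs}
Theorem~\ref{th.drabent} fails for the textbook algorithm with a stack. Let
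\[
u=h(Z,X,X),\qquad v_a=h(a,g^2(X),g^3(X)),\qquad v_b=h(b,g^2(X),g^3(X)),
\]
and $E=\{f(u,u)\doteq f(v_a,v_b)\}$. This set is WNSTO: MMA may perform (1) three
times, apply $\{Z/a\}$, and fail on $a\doteq b$.

Let the equations created by (1) be pushed on the stack in any order. One of
$u\doteq v_a$, $u\doteq v_b$, say the first, is dealt with completely before the
other is touched. It yields $Z\doteq a$, which can only be stored, and the
bindings $X\doteq g^2(X)$ and $X\doteq g^3(X)$. The binding taken first is stored,
let it be $X\doteq g^p(X)$. The other one has the form $g^i(X)\doteq g^j(X)$ with
$i\not\equiv j\pmod p$. Cases (a) and (e) do not apply to an equation of this
form, while (b), (c) and (d) preserve the form. So every run is infinite.

These runs are merging. Hence WNSTO alone does not make a merging run finite.
\end{example}

\begin{example}\rm
Laziness cannot be dropped from case 2 of Theorem~\ref{th.main}. Let
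$s=f(g(X),g(X))$, $t=f(g(Y),g(Y))$, and
\[
E=\{\,X\doteq c,\ \ Y\doteq c,\ \ g(X)\doteq g(t),\ \ g(Y)\doteq g(s),\ \ s\doteq s\,\}.
\]
This set is WNSTO, as applying $\{X/c\}$ leads to failure on $c\doteq t$.

Apply (1) to the third and the fifth equation, obtaining $X\doteq t$ and two
copies of $g(X)\doteq g(X)$. With source $X\doteq t$, turn the copies into
$g(X)\doteq g(t)$ and $g(t)\doteq g(t)$. Apply (1) to the latter. Finally
overwrite $X\doteq t$, using source $X\doteq c$. The result is $E$ with $X$ and
$Y$ interchanged, plus the equation $c\doteq t$, which we never select. Repeating
this gives an infinite run in which no system is cyclic.
\end{example}

\section{Final remarks}
\label{sec.final}

\subsection{Related work}

NSTO was introduced in \cite{DFT91} and underlies the mode-based conditions of
\cite{AP94}. The work closest to ours is \cite{Dra22}. From it we take WNSTO, the
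notion of a correct run, and the idea of comparing two runs through generalized
solutions that both preserve. There these are solutions in infinite terms, as in
\cite{Col82}. That argument would also give correctness of the finite runs of
\MMAs. What Theorem~\ref{th.main} adds is finiteness without the size test, and
the bound on rounds.

It is well known that unification without the occur-check may loop
\cite{MS89}. Besides the size test, a standard remedy is to record which
non-variable subterms have already been equated, by equivalence classes
\cite{Hue76} or by redirecting pointers between structures \cite{HS84}. Rebinding
is similar in spirit to the latter, but it changes only the bindings of
variables. The role of fairness in finding a failure parallels its role in finite
failure of SLD-resolution \cite{LM84}.

The entry for Problem 39 in \cite{RTA} reports a solution by Comon (1993) that
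uses a stronger Check rule, with a congruence closure step. It records the
original question as open, and we know of no later answer.
Corollary~\ref{cor.rta} leaves Check* unchanged.

The appendices use three known ideas: agreement of trees up to a given depth
\cite{Cou83}, Moore's argument on stabilizing partitions \cite{Moo56}, and weak
computation of the Ackermann function by Petri nets \cite{MM81}.

\subsection{Comments}

The bound in Theorem~\ref{th.main} counts rounds, and a round may consist of many
actions. We do not claim that the algorithms of Section~\ref{sec.algorithms} are
as efficient as those based on equivalence classes. They are also abstract. In an
implementation, (5a) would be realized by references between variables, and
rebinding would require restoring old bindings on backtracking.

All our results concern free function symbols. In particular,
Corollary~\ref{cor.rta} says nothing about rule sets extended with rules for a
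particular equational theory.

\subsection{Conclusions}

One run of MMA in which the occur-check does not succeed justifies omitting the
check in every fair run of \MMAs, however variables are replaced by their
bindings. For merging runs, fairness may be traded for not using any binding as a
source infinitely often, or for the size test. Some such condition is needed, as
the depth-first algorithm shows. Finally, an infinite lazy run is cyclic from
some moment on, so in syntactic unification Check* can take the place of the size
test in Merge.

\appendix

\section{Appendix. Proof of Lemma \ref{lem.fail}}
\label{app.fail}

We use approximate solutions. Let $s=_0t$ hold for all terms. Let $s=_{d+1}t$
hold if $s,t$ are the same variable, or $s=f(s_1,\ldots,s_k)$,
$t=f(t_1,\ldots,t_k)$ and $s_i=_dt_i$ for each $i$. Each $=_d$ is an equivalence,
and $=_{d+1}$ refines $=_d$. Induction on $u$ gives two facts.
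\begin{itemize}\itemsep0pt
\item[(A)] If $X\theta=_dX\theta'$ for each $X\in\Var(u)$, then
  $u\theta=_du\theta'$.
\item[(B)] If $X\theta=_dt\theta$, and $u'$ results from $u$ by replacing some
  occurrences of $X$ by $t$, then $u\theta=_du'\theta$.
\end{itemize}
In both, the conclusion holds with $=_{d+1}$ when $u$ is not a variable.

We say that $\theta$ \emph{$d$-solves} $s\doteq t$ if $s\theta=_dt\theta$. A system
is \emph{$d$-solvable} if some substitution $d$-solves all its equations. Every
system is $0$-solvable.

\begin{lemma}
\label{lem.step}
Let an action of \MMAs\ transform $F$ into $F'$. If $\theta$ $d$-solves $F'$ then
it $d$-solves $F$. If $\theta$ $(d{+}1)$-solves $F$ then it $d$-solves $F'$.
\end{lemma}
\begin{proof}
For (1) this follows from the definition of $=_{d+1}$. For the other actions,
$F$ and $F'$ are $d$-solved by the same substitutions. For (5a) and (5*) this is
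by (B), as the selected equation belongs to both systems.
\end{proof}

\begin{lemma}
\label{lem.moore}
If a nonempty system $E$ with $n$ distinct subterms is $n$-solvable then it is
$d$-solvable for every $d$.
\end{lemma}
\begin{proof}
Let $\theta$ $n$-solve $E$, and let $S$ be the set of subterms of $E$. For
$s,t\in S$ put $s\equiv_jt$ iff $s\theta=_jt\theta$. Each of the equivalences
$\equiv_0,\ldots,\equiv_n$ has between $1$ and $n$ classes, and each refines the
previous one. So $\equiv_j$ and $\equiv_{j+1}$ coincide for some $j<n$. Call this
relation $\equiv$. It relates the two sides of each equation of $E$. If it
relates two non-variable terms then they have the same main symbol, and their
corresponding arguments are related.

In each class containing a non-variable term choose one such term, and denote it
by $r(s)$ for each $s$ in the class. Fix a variable $Z$. For variables $X\in S$
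let $X\sigma_0=Z$, and let $X\sigma_{d+1}$ be $r(X)\sigma_d$ if $r(X)$ is defined,
and $Z$ otherwise.

We show by induction on $d$ that $s\equiv t$ implies $s\sigma_d=_dt\sigma_d$. This
is trivial for $d=0$. Assume it for $d$. Then $X\sigma_{d+1}=_dX\sigma_d$ for each
variable $X\in S$. If $r(s)$ is undefined then $\sigma_{d+1}$ maps the whole class
of $s$ to $Z$. Otherwise it suffices to show
$s\sigma_{d+1}=_{d+1}r(s)\sigma_d$. For a variable $s$ this holds by definition.
For a non-variable $s$ we have
$s\sigma_{d+1}=_{d+1}s\sigma_d=_{d+1}r(s)\sigma_d$, by (A) and by the inductive
assumption for the arguments. Thus $\sigma_d$ $d$-solves $E$, for each $d$.
\end{proof}

By a \textbf{block} we mean three consecutive rounds in which (5a) is not
performed. By Lemma~\ref{lem.basic}, a run on $E$ performs (5a) at most $n$ times.
So any $6n$ consecutive rounds of it, divided into $2n$ triples, contain at least
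$n$ blocks.

\begin{lemma}
\label{lem.gain}
If the last system of a block is $d$-solvable then its first system is
$(d{+}1)$-solvable.
\end{lemma}
\begin{proof}
Let the three rounds lead from $G_0$ to $G_1$, $G_2$ and $G_3$. Let $\theta$
$d$-solve $G_3$. By Lemma~\ref{lem.step}, it $d$-solves each system of the block.
Define the \emph{value} of a non-variable side $u$ as the class of $u\theta$
modulo $=_{d+1}$. By (B), replacements inside such a side do not change its value.
By the value of a binding we mean the value of its right side.

Consider an equation that is rigid at some moment of the first two rounds. By
(R1) for the third round, it is removed within the block. If it is removed by (3)
then its sides are then identical. If it is removed by (1) then $\theta$
$d$-solves the created equations. In both cases its sides have the same value.

When $X\doteq u$ is overwritten with source $X\doteq t$, the result is a rigid
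equation whose sides have the values of $t$ and $u$. So, throughout the first two
rounds, a binding has the same value as its representative.

Let $B$ be the set of variables having a binding at some moment of the first
round, and let $X\in B$. Each such binding for $X$ is represented in $G_1$ by a
binding for $X$. By (R2) for the second round, these have a common representative
in $G_2$. Hence all bindings for $X$ in the first round have the same value.

Define $\theta'$ as follows. For $X\in B$ choose one such binding $X\doteq t_X$, and
let $X\theta'=t_X\theta$. For each variable $X\notin B$ that is not the left side of
an alias of $G_1$, let $X\theta'=X\theta$. Finally, for each alias $X\doteq Y$ of
$G_1$, let $X\theta'=Y\theta'$. This is well defined: such an $X$ has no binding in
$G_1$, so $X\notin B$, and $Y$ is not the left side of an alias of $G_1$.

As $\theta$ $d$-solves the equations used in this definition,
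$X\theta'=_dX\theta$ for every variable $X$. So for each binding $X\doteq t$ of the
first round we obtain, using (A),
\[
X\theta'\ =\ t_X\theta\ =_{d+1}\ t\theta\ =_{d+1}\ t\theta'.
\]
Thus $\theta'$ $(d{+}1)$-solves all bindings of the first round.

Now take any equation $e$ of $G_0$. By Lemma~\ref{lem.basic}.3, an alias remains an
alias unless it becomes a binding. So by (R1), $e$ is a binding at some moment of
the first round, or it is an alias in $G_1$, or it is removed in this round. In
each case $\theta'$ $(d{+}1)$-solves $e$ in its form at that moment. (For removal
by (1), note that $\theta'$ $d$-solves the created equations, by (A).) Up to that
moment, $e$ was changed only by (4) and by replacements whose sources are
$(d{+}1)$-solved by $\theta'$. By (B), $\theta'$ $(d{+}1)$-solves $e$ also in its
original form.
\end{proof}

\noindent\textsc{Proof of Lemma \ref{lem.fail}}\ \
Let $k$ actions lead from $E$ to a system to which (2) applies. That system is not
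$1$-solvable. By Lemma~\ref{lem.step}, $E$ is not $(k{+}1)$-solvable. By
Lemma~\ref{lem.moore}, $E$ is not $n$-solvable.

A semi-solved system forms a block of three empty rounds. So it is $d$-solvable
for each $d$, by Lemma~\ref{lem.gain}. By Lemma~\ref{lem.step}, it cannot be
reached from $E$.

Suppose that a run on $E$ begins with $6n$ consecutive rounds. The system after
them is $0$-solvable. Going backwards, the depth of solvability never decreases
(Lemma~\ref{lem.step}), and it grows by one in each of at least $n$ blocks
(Lemma~\ref{lem.gain}). So $E$ is $n$-solvable, a contradiction.
\hfill$\Box$

\section{Appendix. Proof of Lemma \ref{lem.unif}}
\label{app.unif}

Let $\theta$ be a solution of $E$, and thus of each system of a run on $E$. Define
the \emph{weight} of an equation $s\doteq t$ as $|s\theta|=|t\theta|$. An equation
keeps its weight as long as it exists.

Actions (0), (1), (3) decrease the total weight of the system, and the others
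preserve it. So an infinite run would eventually perform only (4) and
replacements. Each replacement increases the number of occurrences of function
symbols, and this number is at most twice the total weight. This contradicts
Lemma~\ref{lem.basic}.4. Hence each run is finite.

Let $S$ be the set of subterms of $E$. For each subterm $u$ of each system of the
run, $u\theta\in\{s\theta\mid s\in S\}$. Indeed, (5a) and (5*) insert copies of
existing terms, and do not change the images under $\theta$ of the enclosing
terms. So at most $n$ different weights occur in the run.

Say that a weight $w$ is \emph{settled} in a system if all equations of weight at
least $w$ are bindings or aliases, and no two of them are bindings for the same
variable. Call these equations \emph{heavy}.

\emph{A settled weight remains settled.} Actions (0)--(4) and (5a) cannot select a
heavy equation, so no heavy equation is created. Substituting for a variable $X$
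with $|X\theta|<w$ does not replace a whole side of a heavy equation. If a
replacement has a heavy source $X\doteq t$ then this is the only binding for $X$.
So the only whole sides it can replace are right sides of aliases $Y\doteq X$. Such
an alias becomes the only binding for $Y$. All other aliases remain aliases, by
Lemma~\ref{lem.basic}.3.

\emph{If all weights greater than $w$ are settled at the start of a block, then $w$
is settled at its end.} No equation of weight $w$ is created in the block, as (1) is
not applied to a heavier one. By (R1), from the end of the first round on, each
equation of weight $w$ is a binding, an alias, or rigid. After that, such an
equation can newly become a binding only if it is an alias, and then its left side
occurs nowhere else. So by (R2), from the end of the second round on, no variable
has two bindings of weight $w$. Hence no equation of weight $w$ becomes rigid in the
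third round. Those already rigid are removed in it, by (R1). Thus $w$ is settled.

As $6n$ consecutive rounds contain $n$ blocks, all weights are settled after them.
This means that the system is semi-solved.
\hfill$\Box$

\section{Appendix. Long runs without cycles}

Lazy runs without cyclic systems are finite, by Theorem~\ref{th.infinite}. Here we
show that they can be extremely long if duplicates are not fused. Let $A_1(m)=2m$,
and let $A_{k+1}(m)$ be the result of applying $A_k$ to $1$, $m$ times in
succession. The function $k\mapsto A_k(k)$ is a version of the Ackermann function,
and has no primitive recursive upper bound.

\begin{proposition}
For each $k\geq1$ there is a WNSTO equation of size $O(k)$, over a fixed alphabet,
on which \MMAs\ has a merging run with at least $A_k(k)/4$ actions. The run performs
neither {\rm(0)} nor {\rm(5a)}, and Check* applies to none of its systems.
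\end{proposition}
\begin{proof}
Let $T_i$ be the equation $g(X_i)\doteq g(g(Y_i))$. For rigid equations
$e=(s\doteq t)$ and $e'=(s'\doteq t')$ define rigid equations
\[
\langle e,e'\rangle=\big(f(s,s')\doteq f(t,t')\big),\qquad
[i,e]=\big(h(X_i,Y_i,X_i,Y_i)\doteq h(g(t),s,c,c)\big).
\]
We use $[i,e]$ only when $X_i,Y_i$ do not occur in $e$. Action (1) turns
$\langle e,e'\rangle$ into $e,e'$. Call a system \emph{quiet} if it consists of rigid
equations and bindings with right side $c$.

In a quiet system, one copy of $[i,e]$ and $m$ copies of $T_i$ can be exchanged for
$m$ copies of $e$, as follows. Apply (1) to $[i,e]$, obtaining $X_i\doteq g(t)$,
$Y_i\doteq s$, $X_i\doteq c$, $Y_i\doteq c$. Using the first two as sources, transform
each of the $m$ copies:
\[
T_i\ \to\ X_i\doteq g(Y_i)\ \to\ g(t)\doteq g(Y_i)\ \to\ t\doteq Y_i\ \to\
Y_i\doteq t\ \to\ s\doteq t.
\]
Then overwrite $X_i\doteq g(t)$ and $Y_i\doteq s$, with sources $X_i\doteq c$ and
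$Y_i\doteq c$. The system is quiet again. Its other equations are unchanged, and four
extra equations remain, which we ignore.

No equation between variables appears during the exchange. Only $X_i$ and $Y_i$ are
equated with non-ground terms. Of these terms, none contains $X_i$, and only $g(Y_i)$,
which is equated with $X_i$, contains $Y_i$. So Check* never applies.

Now let
\[
P_1=\big\langle\,[0,\langle T_1,T_1\rangle],\ [1,T_0]\,\big\rangle,\qquad
P_{k+1}=\big\langle\,\langle\,[0,T_{k+1}],\ [k{+}1,P_k]\,\rangle,\ T_0\,\big\rangle.
\]
The equation $P_k$ has size $O(k)$, and its variables have indices at most $k$. We
claim that, in a quiet system, one copy of $P_k$ and $m$ copies of $T_0$ can be
exchanged for $A_k(m)$ copies of $T_0$. For $P_1$, exchange the $m$ copies of $T_0$
for $2m$ copies of $T_1$, and these for $2m$ copies of $T_0$. For $P_{k+1}$, exchange
the $m$ copies of $T_0$ for copies of $T_{k+1}$, and these for $m$ copies of $P_k$.
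One copy of $T_0$ is supplied by $P_{k+1}$ itself. Starting from it, apply the
inductive assumption $m$ times.

As the input take $P_k$, $k$ copies of $T_0$, and $c\doteq g(c)$, packed into one
equation by $\langle\cdot,\cdot\rangle$. It is WNSTO, since action (1) alone exposes
$c\doteq g(c)$. Our run unpacks the input, produces $A_k(k)$ copies of $T_0$, and then
fails on $c\doteq g(c)$. It does not stop earlier, as a rigid equation is always
present. Each action creates at most four equations, and the bound follows.
\end{proof}

With the actions (4) left out, these runs are derivations of the kind considered in
Corollary~\ref{cor.rta}. The same bound holds for them, as (4) creates no equations.

\end{document}
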